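# k-means++: A Short Proof of the Seeding Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Arthur and Vassilvitskii proved that the expected cost of `k-means++` is at most $8(\ln k+2)$ times the optimum. We give a self-contained proof of about one page. A single cancellation replaces their two sampling lemmas and gives the known constant 5 in place of 8. The logarithm then comes from a direct form of Dasgupta's charging argument. A few more lines extend the proof to metric spaces and to seeding with extra centers.

## 1 Introduction

The k-means problem asks for $k$ centers that minimize $\phi$, the total squared distance from a set of data points to their nearest centers. It is usually attacked with Lloyd's local search [7], whose outcome depends on where it starts. The `k-means++` algorithm of Arthur and Vassilvitskii [1] draws the starting centers one at a time, picking each point with probability proportional to its current cost. Their main theorem is that $E[\phi]\le 8(\ln k+2)\phi_{\mathrm{OPT}}$ on every input. We prove it in the stronger form first obtained by Makarychev, Reddy and Shan [8].

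**Theorem 1.1.** *On every input, `k-means++` achieves $E[\phi]\le 5(\ln k+2)\phi_{\mathrm{OPT}}$.*

The geometric difficulty is that the sampling favors outliers, which make poor centers. We observe that this bias pays for itself. Suppose a point is $4\lambda$ times likelier to be drawn than under uniform sampling from its cluster, where $\lambda>1$. Then the existing centers already serve that cluster at least $\lambda$ times more cheaply than the point would. The two factors of $\lambda$ cancel in the expectation, and what remains is a multiple of the cluster's optimal cost.

### 1.1 Related work

The proof in [1] has two parts. The first bounds the cost of an optimal cluster once it contains a center. It uses one lemma for a uniform draw, and a second lemma, built on the first, for a weighted draw. The second part is a two-parameter induction that accounts for the clusters that are missed. Ostrovsky et al. [9] independently studied nearly the same seeding on well-separated data.

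The simplest complete proof we know is Dasgupta's [3]. It keeps both sampling lemmas and replaces the induction with a potential function: the number of wasted draws times the average cost of a missed cluster. Makarychev et al. [8] improve the constant for a weighted draw from 8 to the best possible value, 5. Their argument symmetrizes a double sum, bounds its terms in three cases, and maximizes over the extreme points of a family of polytopes. With longer analyses, Kaplan and Naori [6] lower the coefficient of $\ln k$ to about 2.618, and Reddy [10] determines the exact ratio, which is $2\ln k+O(1)$.

Our new argument is the proof of Lemma 3.1, which is the whole of the first part. It starts from the same triangle inequality as Lemma 3.2 of [1]. However, it handles uniform and weighted draws in one calculation, has no double sums, and reaches 5 without the case analysis or the optimization of [8].

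In the second part we shorten the bookkeeping but claim no new idea. The charging scheme is Dasgupta's. We dispense with his potential and use only the fact that the average cost of a missed cluster does not grow in expectation. Grunau et al. [5, Section 2.1] explain the analysis informally in these terms. The same average drives the analyses of noisy `k-means++` in [2, 4], and Shah [11, Lemma 2.4] states its supermartingale property explicitly.

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be finite. The cost of a set of centers $\mathcal C$ is
$$\phi=\sum_{x\in\mathcal X}\min_{c\in\mathcal C}\|x-c\|^2,$$
and $\phi_{\mathrm{OPT}}$ is the least cost of $k$ centers.

Fix $k$ optimal centers and assign each point to a nearest one. This partitions $\mathcal X$ into $k$ sets, which we call the *clusters*. For a cluster $A$ with center of mass $\mu$, put $\phi_{\mathrm{OPT}}(A)=\sum_{a\in A}\|a-\mu\|^2$. Empty clusters are allowed and have cost zero.

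**Lemma 2.1.** *For a nonempty cluster $A$ with center of mass $\mu$, and any point $c$,*
$$\sum_{a\in A}\|a-c\|^2=\phi_{\mathrm{OPT}}(A)+|A|\cdot\|c-\mu\|^2 .$$

*Proof.* Expand $\|(a-\mu)-(c-\mu)\|^2$ and sum over $a$. The cross term vanishes because $\sum_{a\in A}(a-\mu)=0$. ∎

This standard identity shows that $\mu$ is the best single center for $A$, so $\sum_A\phi_{\mathrm{OPT}}(A)=\phi_{\mathrm{OPT}}$.

### 2.1 The k-means++ algorithm

Once centers $c_1,\dots,c_t$ have been drawn, let $D_t(x)$ be the distance from $x$ to the nearest of them. Write $\phi_t(A)=\sum_{a\in A}D_t(a)^2$ and $\phi_t=\phi_t(\mathcal X)$. These quantities never increase with $t$. The algorithm is as follows.

1. Draw $c_1$ uniformly from $\mathcal X$.
2. For $t=1,\dots,k-1$, draw $c_{t+1}=x$ with probability $D_t(x)^2/\phi_t$.
3. Run Lloyd's method: repeatedly assign each point to its nearest center, and move each center to the center of mass of its points.

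By the identity in Lemma 2.1, Step 3 never raises the cost, so it is enough to bound $\phi_k$. We assume $\mathcal X$ has at least $k$ distinct points, so that $\phi_t>0$ for $t<k$. Otherwise the seeding reaches cost zero and there is nothing to prove.

## 3 `k-means++` is $5(\ln k+2)$-competitive

Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. Since $H_{k-1}\le 1+\ln k$, the following implies Theorem 1.1.

**Theorem 3.1.** *The centers drawn by `k-means++` satisfy $E[\phi_k]\le 5(1+H_{k-1})\phi_{\mathrm{OPT}}$.*

A cluster is *covered* at time $t$ if it contains one of $c_1,\dots,c_t$. A draw is *wasted* if it lands in a cluster that is already covered. At time $t$, let

- $B_t$ be the total cost of the covered clusters,
- $u_t$ be the number of uncovered clusters, and
- $m_t$ be the average cost of an uncovered cluster, with $m_t=0$ if there are none.

Each draw covers at most one cluster, so
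$$\phi_t=B_t+u_tm_t\qquad\text{and}\qquad u_t\ge k-t. \tag{1}$$
We need one fact about $B_t$ and one about $m_t$.

**Lemma 3.1.** *For $1\le t\le k$, we have $E[B_t]\le 5\phi_{\mathrm{OPT}}$.*

*Proof.* Fix a nonempty cluster $A$ with center of mass $\mu$. It contributes to $B_t$ only if it is first covered at some time $s\le t$, and then it contributes at most $\phi_s(A)$. Condition on this time $s$ and on $c_1,\dots,c_{s-1}$. It suffices to bound the conditional expectation of $\phi_s(A)$ by $5\phi_{\mathrm{OPT}}(A)$.

For $c\in A$, let $\pi_c$ be the conditional probability that $c_s=c$, and let $q_c=\sum_{a\in A}\|a-c\|^2$. We claim there is a $\lambda_c\ge1$ such that
$$\pi_c\le\frac{4\lambda_c}{|A|},\qquad\text{and}\qquad \phi_s(A)\le\frac{q_c}{\lambda_c}\ \text{ when } c_s=c. \tag{2}$$

If $s=1$, take $\lambda_c=1$. Otherwise let $p=\phi_{s-1}(A)$, which is positive since $c_s$ is drawn from $A$, and take $\lambda_c=\max(1,q_c/p)$. The second bound holds because $\phi_s(A)\le\min(p,q_c)=q_c/\lambda_c$. For the first, the triangle inequality gives $D_{s-1}(c)^2\le 2D_{s-1}(a)^2+2\|a-c\|^2$. Summing over $a\in A$ gives
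$$|A|\cdot D_{s-1}(c)^2\le 2p+2q_c\le4\lambda_c\,p,$$
and $\pi_c=D_{s-1}(c)^2/p$. This proves (2).

By Lemma 2.1 and $\lambda_c\ge1$, we have $q_c/\lambda_c\le\phi_{\mathrm{OPT}}(A)+|A|\cdot\|c-\mu\|^2/\lambda_c$. The conditional expectation of $\phi_s(A)$ is therefore at most
$$\phi_{\mathrm{OPT}}(A)+\sum_{c\in A}\frac{4\lambda_c}{|A|}\cdot\frac{|A|\cdot\|c-\mu\|^2}{\lambda_c}=5\phi_{\mathrm{OPT}}(A).\qquad∎$$

The second fact holds because expensive clusters tend to be covered first.

**Lemma 3.2.** *For $1\le t<k$, we have $m_{t+1}\le m_t$ whenever $c_{t+1}$ is wasted. Moreover, $E[m_{t+1}\mid c_1,\dots,c_t]\le m_t$.*

*Proof.* A wasted draw leaves the same clusters uncovered and raises no cost, which gives the first claim. If $u_t=1$, any other draw makes $m_{t+1}=0$, and we are done.

Otherwise, let $a_1,\dots,a_u$ be the costs of the $u=u_t\ge2$ uncovered clusters. The $i$th is drawn with probability $a_i/\phi_t$, and then $m_{t+1}\le(um_t-a_i)/(u-1)$. Since $\sum_i(m_t-a_i)=0$,
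$$E[m_{t+1}-m_t\mid c_1,\dots,c_t]\le\sum_i\frac{a_i}{\phi_t}\cdot\frac{m_t-a_i}{u-1}=-\frac{\sum_i(m_t-a_i)^2}{(u-1)\phi_t}\le0.\qquad∎$$

*Proof of Theorem 3.1.* Let $I_t$ be the indicator that $c_{t+1}$ is wasted. There are as many draws as clusters, so the number of clusters left uncovered equals the number of wasted draws. Hence
$$\phi_k=B_k+\sum_{t=1}^{k-1}I_t\,m_k .$$
For each term of the sum,
$$E[I_t\,m_k]\le E[I_t\,m_{t+1}]\le E[I_t\,m_t]=E\!\left[\frac{B_t}{\phi_t}\,m_t\right]\le\frac{E[B_t]}{k-t}. \tag{3}$$
The first step applies Lemma 3.2 at times $k-1,\dots,t+1$, which is valid because $c_1,\dots,c_{t+1}$ determine $I_t$. The second is the first claim of that lemma. The third holds because, given $c_1,\dots,c_t$, the next draw is wasted with probability $B_t/\phi_t$. The last uses $\phi_t\ge(k-t)m_t$, from (1).

Summing over $t$ and applying Lemma 3.1 gives $E[\phi_k]\le5(1+H_{k-1})\phi_{\mathrm{OPT}}$. ∎

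## 4 Generalizations

The same proof gives two extensions. Kaplan and Naori [6] obtain sharper bounds for both problems by longer arguments.

First, let the points lie in a metric space with distance $\rho$, and fix $\ell\ge1$. Replace squared distances by $\rho^\ell$, both in the cost and in the sampling rule. The next result implies Theorem 5.1 of [1], where the constant is $4^\ell$.

**Theorem 4.1.** *In this setting, $E[\phi_k]\le(4^\ell-2^\ell+1)(1+H_{k-1})\phi_{\mathrm{OPT}}$.*

*Proof.* Only Lemma 3.1 used the geometry. Let $q_z=\sum_{a\in A}\rho(a,z)^\ell$, and let $q^*=\phi_{\mathrm{OPT}}(A)$ be the least value of $q_z$ over the space. The triangle inequality and convexity give
$$\rho(x,y)^\ell\le2^{\ell-1}\big(\rho(x,z)^\ell+\rho(z,y)^\ell\big).$$
This yields (2) with $2^\ell$ in place of 4. Summing it over $x,y\in A$, with $z$ the best center for $A$, also yields $\sum_{c\in A}q_c\le2^\ell|A|q^*$.

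Now $q_c/\lambda_c\le q^*+(q_c-q^*)/\lambda_c$ and $q_c\ge q^*$. So the conditional expectation of $\phi_s(A)$ is at most
$$q^*+\frac{2^\ell}{|A|}\sum_{c\in A}(q_c-q^*)\le\big(1+2^\ell(2^\ell-1)\big)q^*.\qquad∎$$

Next, return to squared Euclidean distances and draw $k+\Delta$ centers, still comparing with the optimum for $k$ centers.

**Theorem 4.2.** *For every integer $\Delta\ge0$,*
$$E[\phi_{k+\Delta}]\le5\left(2+\ln\frac{k+\Delta}{1+\Delta}\right)\phi_{\mathrm{OPT}} .$$

*Proof.* As before, we may assume there are at least $k+\Delta$ distinct points. Add $\Delta$ empty clusters to the partition. There are again as many clusters as draws, and $\sum_A\phi_{\mathrm{OPT}}(A)$ is unchanged, so the argument of Section 3 applies with $k+\Delta$ in place of $k$.

The empty clusters are never covered, so $u_t\ge1+\Delta$ whenever $m_t>0$. The last denominator in (3) can therefore be taken to be $\max(k+\Delta-t,\,1+\Delta)$. The result follows from
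$$\sum_{j=1}^{k+\Delta}\frac1{\max(j,1+\Delta)}=1+\sum_{j=\Delta+2}^{k+\Delta}\frac1j\le1+\ln\frac{k+\Delta}{1+\Delta}.\qquad∎$$

For $1\le\Delta\le k$, this implies the ratio $5\big(2+\frac1{2e}+\ln\frac{2k}{\Delta}\big)$ that [8] proves by a separate three-step argument.

## 5 Conclusion and future work

The guarantee for `k-means++` follows from two short calculations. Within a cluster, the bias toward a poor center cancels against the protection given by the earlier centers. Across clusters, the expected change in the average uncovered cost is at most a negative multiple of a variance.

The constant 5 is the best possible for the cost of a cluster just after it is first covered [8], while the true coefficient of $\ln k$ is 2 [10]. We do not know whether that coefficient has an equally short proof.
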